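# Tensor Trains Meet Bounded-Width CNFs: A Quasi-Polynomial Simulation by Unambiguous OBDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor trains differ from the subsets of negation normal form (NNF) in that their summands can cancel. We study how much this helps on formulas in conjunctive normal form (CNF), the usual input of a compiler. Our main result is that, for every fixed $k$, a $k$-CNF on $n$ variables with a tensor train of rank $r$ has an unambiguous ordered binary decision diagram (OBDD) of size quasi-polynomial in $n$ and $r$, with the same variable order. So does its negation. The result holds over every field and requires only that the train be nonzero exactly on the models. Consequently, tensor trains, tree tensor networks, structured DNNFs, and structured d-DNNFs are quasi-polynomially equivalent on $k$-CNFs for fixed $k$. For monotone and Horn $k$-CNFs, the diagram can be computed from the formula and the order in time quasi-polynomial in $n$ and the optimal rank of an exact train. Finally, we show that the simulation fails exponentially if clauses may have polynomial width, or if the target is decision-DNNF.

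## Introduction

Knowledge compilation converts a formula into a representation on which queries such as model counting are easy. Its classical languages are NNF subsets, including OBDDs, sentential decision diagrams (SDDs), decomposable NNFs (DNNFs), and deterministic DNNFs (d-DNNFs) (Darwiche and Marquis 2002; Darwiche 2011).

Onaka et al. (2025) proposed a language outside NNF. A *tensor train* (TT) writes the truth table as a product of matrices whose entries may be negative. They proved that TTs support the polytime operations of OBDDs and are more succinct. They left open how TTs relate to SDDs and other languages, and whether there is a better way to compile them than through OBDDs.

Behind these questions is a practical one: does cancellation let us compile formulas that the existing languages cannot handle? Known separations use specially constructed functions, such as the hidden weighted bit. A compiler typically receives a CNF with short clauses.

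This study answers the question for CNFs of bounded width, up to quasi-polynomial factors. First, we prove that for fixed $k$, every TT of a $k$-CNF can be replaced by an unambiguous OBDD of quasi-polynomial size. Such a diagram is both a structured d-DNNF and a TT with entries in $\{0,1\}$. Since TT size is determined by matrix ranks, this characterizes the $k$-CNFs that have quasi-polynomial structured circuits, with no assumption on monotonicity or on the number of occurrences of a variable. Second, we turn the proof into a compiler that is not given the TT. Third, we show that the width restriction cannot be dropped and that the target cannot be replaced by decision-DNNF.

## Related Works

The minimum rank of a TT is the largest rank of a prefix unfolding (Nisan 1991; Oseledets 2011). Over the two-element field, TTs correspond to parity OBDDs (Waack 1997). De Colnet and Szeider (2026) gave a canonical form for the tree-shaped generalization. Using a function of Vinall-Smeeth (2024), they separated it quasi-polynomially from structured DNNF. Their general upper bound for removing the weights is exponential: rank $r$ allows at most $2^r$ subfunctions.

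Göös, Kiefer, and Yuan (2022) and Arenas et al. (2026) proved quasi-polynomial lower bounds for negating unambiguous automata and structured d-DNNFs. The latter also proved an exponential bound for unstructured d-DNNFs. These results give no simulation of TTs.

Amarilli et al. (2020) characterized structured circuit size by treewidth for monotone formulas in which both clause width and variable degree are bounded. Bova et al. (2016) derived lower bounds from rectangle covers. Our results imply that, for $k$-CNFs with fixed $k$, covers at single cuts determine structured DNNF size up to a quasi-polynomial.

The closest technique is the protocol of Lovász and Saks (1993). It shows that a low-rank matrix whose zeros are covered by few rectangles has small communication complexity. It handles one cut of a CNF, whereas a diagram must handle all cuts consistently. Our potential function for this task is modeled on the upper support functional of Strassen (1991). We also use the standard conversion of multi-pass programs into unambiguous ones (see Bollig and Buttkus 2019).

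## Preliminaries

The variables are $x_1<\dots<x_n$, where $n\ge2$, and $\log$ has base 2. A *term* $\alpha$ is a consistent conjunction of $|\alpha|$ literals, which we identify with a partial assignment. A *$k$-CNF* has at most $k$ literals in each clause. For a field $\mathbb F$ and $g:\{0,1\}^n\to\mathbb F$, we regard the conditioning $g|\alpha$ as a function of all $n$ variables. Conditioning is linear, and $V|\alpha$ denotes the image of a space $V$.

**Tensor train:** A TT over $\mathbb F$ of rank at most $r$ following $<$ is a function
$$T(a_1,\dots,a_n)=A_1(a_1)\cdots A_n(a_n),$$
where each matrix has at most $r$ rows and columns, $A_1(\cdot)$ is a row vector, and $A_n(\cdot)$ is a column vector. The language $\mathrm{TT}_<$ of Onaka et al. (2025) uses the integer entries $-1,0,1$ and requires that $T$ equal the represented Boolean function. Skipped variables can be filled with identity matrices.

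For a variable set $I$ and a family $\mathcal G$ of functions, let $E_I(\mathcal G)$ be the span of all $g|\beta$, where $g\in\mathcal G$ and $\beta$ assigns exactly the variables outside $I$. The *cut rank* $\operatorname{rk}_I(g)=\dim E_I(g)$ is unchanged if $I$ is complemented. A function has a TT of rank at most $r\ge1$ if and only if every prefix has cut rank at most $r$.

**Lemma 1.** Let $I_0,I_1$ be disjoint. For $i=0,1$, let $P_i$ be a linearly independent set of functions of $I_i$ whose span contains $E_{I_i}(g)$. Then $g$ has a unique expansion
$$g=\sum_{p\in P_0,\ q\in P_1}p\,q\,o_{pq},$$
where each $o_{pq}$ depends only on variables outside $I_0\cup I_1$.

*Proof.* For subspaces $A\subseteq X$ and $B\subseteq Y$, we have $(A\otimes Y\otimes Z)\cap(X\otimes B\otimes Z)=A\otimes B\otimes Z$. The products $pq$ form a basis of $A\otimes B$ when $P_0$ and $P_1$ are bases of $A$ and $B$. ∎

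In particular, $\operatorname{rk}_{I_0\cup I_1}\le\operatorname{rk}_{I_0}\operatorname{rk}_{I_1}$. Hence every interval has cut rank at most $r^2$ in a TT of rank $r$.

**Unambiguous OBDD:** An $\mathrm{nOBDD}_<$ is a graph with layers $0,\dots,n$, one source in layer 0, and an accepting node in layer $n$. Edges go from layer $i-1$ to layer $i$ and are labeled $x_i$ or $\neg x_i$. An assignment is a model if it satisfies all labels on some path from the source to the accepting node. The *width* is the largest layer size.

The diagram is *unambiguous*, or a $\mathrm{uOBDD}_<$, if each model has exactly one such path. Its adjacency matrices then form a $\mathrm{TT}_<$ with entries in $\{0,1\}$. It is also a structured d-DNNF of polynomially related size.

**Structured languages:** A *vtree* is a binary tree whose leaves are the variables. Each node defines a cut, namely the variables below it against the rest. We use three known results.

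1. If a structured DNNF has size $s$, then at each cut of its vtree the models are a union of $\mathrm{poly}(s,n)$ rectangles (Bova et al. 2016).
2. If the ones and zeros of a Boolean matrix are unions of at most $s_1\ge2$ and $s_0\ge2$ rectangles, its deterministic communication complexity is $O(\log s_0\log s_1)$ (Aho, Ullman, and Yannakakis 1983). The same bound follows for the logarithm of its rank.
3. A pair of uOBDDs for $f$ and $\neg f$ with a common order yields an SDD with polynomial overhead (Bollig and Buttkus 2019, Section 3). The construction adds dummy vtree leaves on which the function does not depend. We allow such leaves in SDDs throughout.

## Main Results

The following is our main theorem.

**Theorem 1.** There is an absolute constant $c$ with the following property. Let $f$ be a $k$-CNF on $n$ variables, where $k\ge2$. Let $T$ be a TT of rank at most $r$ following $<$, over any field, such that $T(a)\ne0$ if and only if $f(a)=1$. Then $f$ and $\neg f$ each have a $\mathrm{uOBDD}_<$ of width at most
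$$B(n,r,k)=n^{\left(c\,k^2\log(2r)\log n\right)^{k-1}}.$$

This applies in particular to every $\mathrm{TT}_<$ of a $k$-CNF. It also applies to a $\mathrm{TT}_<$ of a $k$-DNF, because negation increases the rank by at most one.

For fixed $k$, the theorem merges several languages. We call a quantity *small* if it is $2^{(\log n)^{O(1)}}$.

**Corollary 1.** Fix $k$, and let $f_n$ be a family of $k$-CNFs on $n$ variables. The following are equivalent.

- (a) $f_n$ has a small $\mathrm{TT}_<$ for some order.
- (b) The models of $f_n$ are the support of a field-valued function that has small rank at every cut of some vtree.
- (c) At every cut of some vtree, the models of $f_n$ have a small rectangle cover.
- (d) $f_n$ has a small structured DNNF.
- (e) $f_n$ has a small structured d-DNNF.
- (f) $f_n$ has a small SDD, with dummy leaves allowed.
- (g) $f_n$ and $\neg f_n$ have small uOBDDs with a common order.

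Condition (b) includes parity OBDDs and tree tensor networks.

The next theorem shows that the TT need not be known.

**Theorem 2.** Fix $k\ge2$. Given a $k$-CNF $f$, an order $<$, and a subroutine that decides whether $f|\alpha$ is satisfiable, one can compute a $\mathrm{uOBDD}_<$ for each of $f$ and $\neg f$ in deterministic time
$$n^{O\left((\log n\,\log(nr))^{k-1}\right)},$$
where $r$ is the least rank of a $\mathrm{TT}_<$ for $f$. For monotone and Horn $k$-CNFs, no subroutine is needed, and the models can be counted within the same bound.

The last two theorems delimit Theorem 1.

**Theorem 3.** For infinitely many $M$, there are an order $<$ and a CNF with $M$ clauses of width $O(M\log M)$ that has a $\mathrm{TT}_<$ of rank at most $M+1$, while every equivalent $\mathrm{nOBDD}_<$ has width $2^{\Omega(M^{1/10}/\log M)}$.

**Theorem 4.** For infinitely many $n$, there is a 4-CNF on $n$ variables with a $\mathrm{TT}_<$ of rank $O(n^{3/2})$ that requires free binary decision diagrams (FBDDs) of size $2^{\Omega(\sqrt n)}$ and decision-DNNFs of size $2^{\Omega(n^{1/4})}$.

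By Theorem 3, the proof of Theorem 1 must use the width of the clauses and not only their number. Theorem 4 extends the exponential separation between TTs and OBDDs to 4-CNFs. Both are proved in the Appendix.

## Proofs

### High-Level Ideas

We design a procedure that searches for a violated clause and carries little information across each position of the order. Guessing this information gives an unambiguous diagram.

The term that falsifies a clause annihilates $T$. If the term crosses the middle of the order, we would like to choose one of its two parts and search for that part recursively. However, a part need not annihilate anything, and the chosen parts need not form a CNF of low rank.

We therefore use a weaker invariant: a term with $j$ literals removes at least a $j^2/k^2$ fraction of the dimension of a weighted family of function spaces. We construct families on the two halves so that every crossing term passes this property to one of its parts. A recursive search then either rules out these parts or finds a short true term that removes some dimension. A potential function shows that the latter happens only $O(k^2\log r)$ times. Every split shortens the term, so the recursion has depth less than $k$.

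### Proof of Theorem 1

Throughout, let
$$\delta=1/k^2,\qquad \lambda=1+\delta,\qquad N=1+\lfloor 6k^2\ln r\rfloor .$$
Halving the variable list recursively gives a binary tree of intervals of depth $h=\lceil\log n\rceil$. We call these intervals *blocks*.

**Classifiers:** A *classifier* over an interval $I$ is a layered graph over $I$, labeled like an nOBDD, whose last-layer nodes carry distinct outputs. Every assignment to $I$ must follow exactly one path from the source to the last layer. We delete nodes that lie on no such path. Outputs can be renamed and merged without increasing the width $w(\cdot)$.

**Lemma 2.**

(i) Let $A$ be a classifier over $I$, and let $A_o$ be a classifier over $I$ for each output $o$ of $A$. Then $a\mapsto A_{A(a)}(a)$ has a classifier of width at most $w(A)^2\max_o w(A_o)$.

(ii) Let $A_1,\dots,A_m$ be classifiers over disjoint subintervals of $I$, with a distinguished output *safe*. There is a classifier over $I$ of width at most $1+\sum_i w(A_i)$ that returns the leftmost output other than *safe*, or *safe* if there is none.

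*Proof.* For (i), form the product of $A$ and $A_o$, and keep only the last-layer nodes whose first component is $o$. Take the union over all $o$, identify the sources, and merge equal outputs. An assignment $a$ reaches the last layer only in the product for $o=A(a)$, and does so along one path.

For (ii), connect each *safe* node to the next classifier, passing over unused variables with both labels. Continue every other output along its own chain of nodes, which ignores the remaining variables. ∎

**The inductive statement:**

**Definition 1.** A *gauge* $\omega$ on a block $I$ is a finite family of spaces $V_e$ of functions $\{0,1\}^n\to\mathbb F$, with real weights $c_e>0$, such that $\sum_e c_e\dim V_e=1$ and $\dim E_J(\bigcup_eV_e)\le r^2$ for every block $J\subseteq I$. The *loss* of a term $\alpha$ is
$$\ell_\omega(\alpha)=1-\sum_e c_e\dim(V_e|\alpha).$$
A nonempty term $\gamma$ is *heavy* for $\omega$ if $\ell_\omega(\gamma)\ge\delta|\gamma|^2$.

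Loss does not decrease when a term is extended. The functions may depend on variables outside $I$, so a gauge on $I$ is also a gauge on every block inside $I$.

Let $w_1=2n+1$ and $w_j=w_{j-1}^{12N(h+1)}$.

**Lemma 3.** Let $1\le j\le k$, and let $\omega$ be a gauge on a block $I$. There is a classifier over $I$ of width at most $w_j$ whose output on each assignment $a$ is one of the following:

- *safe*, in which case $a$ satisfies no heavy term over $I$ with at most $j$ literals;
- a term $\alpha$ over $I$ that $a$ satisfies, with $|\alpha|\le N^{j-1}$ and $\ell_\omega(\alpha)\ge\delta$.

We prove this lemma after introducing the potential function.

**States and their potential:** Fix a block $I$ with halves $I_0,I_1$ and a gauge $\omega$ on $I$. Write $\ell=\ell_\omega$ and $E_i=E_{I_i}(\bigcup_eV_e)$.

A *state* consists of a term $\alpha$ over $I$ with $\ell(\alpha)<\delta$ and, for $i=0,1$, a basis $P_i$ of $E_i|\alpha$ in which each function $p$ has an integer *level* $d(p)\ge0$. Both bases are nonempty because $\ell(\alpha)<1$. Define
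$$W_i=\sum_{p\in P_i}\lambda^{d(p)},\qquad P_i^t=\operatorname{span}\{p\in P_i:d(p)\ge t\}.$$

The state defines a gauge $\omega_i$ on $I_i$. Its spaces are the nonzero $P_i^t$, with weight $1/W_i$ for $t=0$ and $(\lambda^t-\lambda^{t-1})/W_i$ for $t\ge1$. The weighted dimensions sum to 1 by telescoping. The dimension condition holds because $E_J(E_i|\alpha)\subseteq E_J(\bigcup_eV_e)|\alpha$ for $J\subseteq I_i$.

For $t\ge0$, let $S_t$ be the span of the products $p\,q\,o$, where $p\in P_0$, $q\in P_1$, $d(p)+d(q)\ge t$, and $o$ depends only on variables outside $I$. The spaces $S_t$ decrease with $t$ and depend only on the spaces $P_i^{t'}$. Put $U_e=V_e|\alpha$ and $s=1-\ell(\alpha)=\sum_e c_e\dim U_e$. By Lemma 1, $U_e\subseteq S_0$. The *potential* of the state is
$$\Psi=s\ln(W_0W_1)-D\ln\lambda,\qquad D=\sum_e c_e\sum_{t\ge1}\dim(U_e\cap S_t).$$

If $S_t\ne0$, then $\lambda^t\le W_0W_1$. Thus every subspace $K\subseteq S_0$ satisfies
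$$\ln\lambda\cdot\sum_{t\ge1}\dim(K\cap S_t)\le\dim K\cdot\ln(W_0W_1).\tag{1}$$
Applying (1) to each $U_e$ gives $\Psi\ge0$. The *initial state* has the empty term and all levels zero. There $W_i\le r^2$, so $\Psi\le4\ln r$.

We can *adapt* $P_i$ to a term $\beta$ over $I_i$ as follows. Process the basis in order of nonincreasing level. If $p|\beta$ is a linear combination of the conditionings of the functions kept so far, subtract the same combination of those functions from $p$ and call the result *silent*. Otherwise, *keep* $p$. Levels are unchanged.

Adaptation preserves every $P_i^t$, and hence $\omega_i$, $S_t$, and $\Psi$. Silent functions vanish under $\beta$, and kept functions remain independent under $\beta$. Therefore
$$\ell_{\omega_i}(\beta)=\frac1{W_i}\sum_{p\ \text{silent}}\lambda^{d(p)}.\tag{2}$$

A term $\gamma$ over $I$ is *crossing* if its parts $\gamma_0$ over $I_0$ and $\gamma_1$ over $I_1$ are both nonempty.

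**Lemma 4.** Let $\gamma$ be a crossing term that is heavy for $\omega$ and consistent with $\alpha$. If neither $\gamma_i$ is heavy for $\omega_i$, then some state with the same $\alpha$ has potential at most $\Psi-\delta^2/2$.

*Proof.* Put $m_i=\ell_{\omega_i}(\gamma_i)$ and $G=\ell(\alpha\wedge\gamma)-\ell(\alpha)\le1$. We have $G\ge\delta(|\gamma|^2-1)$, and thus
$$m_0+m_1\le\delta(|\gamma_0|^2+|\gamma_1|^2)\le\delta(|\gamma|^2-2)\le G-\delta.\tag{3}$$

Adapt each $P_i$ to $\gamma_i$, and raise the level of every silent function by one. Primes refer to the resulting state. By (2), $W_i'=(1+\delta m_i)W_i$. Clearly $S_t\subseteq S_t'$.

Let $K_e=\{g\in U_e:g|\gamma=0\}$, so that $\sum_ec_e\dim K_e=G$. We claim that $K_e\cap S_{t-1}\subseteq S_t'$ for $t\ge1$. Expand $g\in K_e\cap S_{t-1}$ in the adapted bases. By uniqueness of the expansion, $o_{pq}=0$ whenever $d(p)+d(q)<t-1$. Moreover,
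$$0=g|\gamma=\sum_{p,q\ \text{kept}}(p|\gamma_0)(q|\gamma_1)\,o_{pq}.$$
The conditioned kept functions are independent, so $o_{pq}=0$ whenever both $p$ and $q$ are kept. Every remaining product has a silent factor and gains at least one level. This proves the claim.

Hence $U_e\cap S_t'$ contains both $U_e\cap S_t$ and $K_e\cap S_{t-1}$. These two spaces intersect in $K_e\cap S_t$, so
$$\dim(U_e\cap S_t')-\dim(U_e\cap S_t)\ge\dim(K_e\cap S_{t-1})-\dim(K_e\cap S_t).$$
Summing over $t\ge1$, and then over $e$ with weights $c_e$, gives $D'\ge D+G$. Using $s\le1$ and (3),
$$\Psi'-\Psi\le\delta(m_0+m_1)-G\ln(1+\delta)\le\delta(G-\delta)-G(\delta-\delta^2/2)\le-\delta^2/2.\qquad∎$$

**Lemma 5.** Let $\beta$ be a term over $I_i$ that is consistent with $\alpha$. If $\ell_{\omega_i}(\beta)\ge\delta$ and $\ell(\alpha\wedge\beta)<\delta$, then some state with term $\alpha\wedge\beta$ has potential at most $\Psi-3\delta/4$.

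*Proof.* Adapt $P_i$ to $\beta$, discard the silent functions, and condition the others on $\beta$, retaining their levels. This gives a basis of $E_i|(\alpha\wedge\beta)$. Leave $P_{1-i}$ unchanged. By (2), $W_i'\le(1-\delta)W_i$. Also $S_t|\beta\subseteq S_t'$.

Let $K_e=\{g\in U_e:g|\beta=0\}$, so that $\sum_ec_e\dim K_e=s-s'$. Conditioning maps $U_e\cap S_t$ into $U_e'\cap S_t'$ with kernel $K_e\cap S_t$. Therefore (1) gives
$$D'\ln\lambda\ge D\ln\lambda-(s-s')\ln(W_0W_1).$$
It follows that $\Psi'\le\Psi+s'\ln(W_i'/W_i)\le\Psi-s'\delta$. Finally, $s'>1-\delta\ge3/4$. ∎

**Construction of the classifier:**

*Proof of Lemma 3.* For a block with one variable, we use the classifier of width at most 2 that returns the true literal if it is heavy, and *safe* otherwise. Combining these by Lemma 2(ii) proves the case $j=1$.

Let $j\ge2$ and $w=w_{j-1}$. We first handle only the crossing terms of one block $I$ with halves $I_0,I_1$. Starting from the initial state, repeat the following round.

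1. Apply Lemma 4 as long as some term meets its hypotheses. This step does not read the input, and it terminates because $\Psi\ge0$.
2. Run the classifiers for $(\omega_0,j-1)$ on $I_0$ and $(\omega_1,j-1)$ on $I_1$, combined by Lemma 2(ii).
3. If the output is *safe*, return *safe*.
4. Otherwise, the output is a term $\beta$ over some $I_i$ with $\ell_{\omega_i}(\beta)\ge\delta$. If $\ell(\alpha\wedge\beta)\ge\delta$, return $\alpha\wedge\beta$. If not, continue from the state given by Lemma 5.

All choices are made by fixed rules. The input always satisfies both $\alpha$ and $\beta$, so they are consistent. An output $\beta$ inconsistent with $\alpha$ cannot occur in an actual run, and we attach a constant continuation to it.

Suppose that the procedure returns *safe* although the input satisfies a heavy crossing term $\gamma$ with $|\gamma|\le j$. Then $\gamma$ is consistent with $\alpha$. After Step 1, some $\gamma_i$ is therefore heavy for $\omega_i$. It has at most $j-1$ literals and is satisfied by the input. This contradicts the output of Step 2.

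The potential starts at no more than $4\ln r$, never increases, and stays nonnegative. Every round except the last lowers it by at least $3\delta/4$. Hence there are at most $N$ rounds. A returned term has at most $N\cdot N^{j-2}$ literals. Each round has width at most $3w$, so Lemma 2(i) gives a classifier of width at most $(3w)^{2N}$.

We now handle all terms over $I$. Every nonempty term is a single literal or is crossing for the smallest block containing its variables. Construct the above classifier for every block inside $I$, including $I$, using the same gauge $\omega$. Blocks of equal depth are disjoint, so Lemma 2(ii) combines them with width at most
$$1+n(3w)^{2N}\le w^{6N}.$$
Finally, use Lemma 2(i) to run the at most $h+1$ depths in turn, stopping at the first output other than *safe*. The width is at most $w^{12N(h+1)}=w_j$. ∎

Lemma 3 yields the following statement about an arbitrary TT.

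**Proposition 1.** Let $T$ be a TT of rank at most $r$. There is a classifier of width at most $B(n,r,k)$ whose output on each assignment $a$ is one of the following:

- *safe*, in which case $a$ satisfies no term $\gamma$ with $|\gamma|\le k$ and $T|\gamma=0$;
- a term $\alpha$ that $a$ satisfies, with $|\alpha|\le N^{k-1}$ and $T|\alpha=0$.

For fixed $k$ and $\mathbb F=\mathbb F_2$, it can be computed from $T$ in time $B(n,r,k)^{O(1)}$.

*Proof.* If $T=0$, always return the empty term. Otherwise, $\operatorname{span}\{T\}$ with weight 1 is a gauge on the root block. The loss of $\gamma$ is 1 if $T|\gamma=0$, and 0 otherwise. Since $\delta k^2=1$, Lemma 3 with $j=k$ gives the required outputs. Its width satisfies
$$w_k=(2n+1)^{(12N(h+1))^{k-1}}\le B(n,r,k)$$
for a suitable absolute constant $c$.

For the running time, every function in a gauge or a basis is a linear combination of at most $r^2$ conditionings of $T$. Each coefficient $o_{pq}$ of such a function is a combination of at most $r^4$ of its conditionings. All these functions are TTs of rank $r^{O(1)}$. Gaussian elimination, performed one variable at a time, finds in polynomial time the linear dependencies among such TTs, together with evaluation points witnessing independence. This suffices to compute all bases and losses.

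Lemma 4 is applied at most $8k^4\ln r$ times along a sequence of rounds, so the weights are rationals of short bit length. A term meeting its hypotheses has at most $k$ literals and is found by enumeration. The construction for $j$ makes $w_j^{O(1)}$ calls to the construction for $j-1$, which gives the stated time. ∎

*Proof of Theorem 1.* Apply Proposition 1. For each clause $C$ of $f$, the term $\neg C$ annihilates $T$. Thus the output *safe* implies $f(a)=1$. Any other output implies $T(a)=0$, and hence $f(a)=0$. Merge the outputs other than *safe*. Choosing either of the two outputs as the accepting node gives the two uOBDDs. ∎

### Proof of Corollary 1

The facts in the Preliminaries give (g)⇒(a)⇒(b) and (g)⇒(f)⇒(e)⇒(d)⇒(c).

For (c)⇒(b), the assignments falsifying one clause form a rectangle at every cut. There are at most $(2n+1)^k$ distinct clauses. Both the ones and the zeros therefore have small covers, so $f_n$ itself has small cut ranks.

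For (b)⇒(g), order the leaves by visiting the larger child of every vtree node first. A root-to-leaf path enters a second child at most $\log n$ times. Hence each prefix is a disjoint union of at most $1+\log n$ subtrees. By Lemma 1, its cut rank is at most the product of theirs, which is small. Theorem 1 now applies. ∎

### Proof of Theorem 2

We use the following result of Beimel et al. (2000). A function $\{0,1\}^*\to\mathbb F$ whose Hankel matrix has rank $\rho$ can be learned deterministically from value and equivalence queries. The hypotheses are weighted automata with at most $\rho$ states. The number of field operations is polynomial in $\rho$ and the longest counterexample.

We may assume that $f$ is satisfiable. Run this learner over $\mathbb F_2$ on the function that equals $f$ on strings of length $n$ and is zero elsewhere. Reducing an optimal $\mathrm{TT}_<$ modulo 2 shows that $\rho\le(n+1)r$. Value queries are answered by evaluating $f$.

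On strings of length $n$, a hypothesis is a TT $T$ of rank at most $\rho$. Define $N$ from the number of states of this hypothesis. For every term $\alpha$ with at most $\max\{k,N^{k-1}\}$ literals, test whether
$$T|\alpha=0\iff f|\alpha\text{ is unsatisfiable}.\tag{4}$$
The left side is decided by linear algebra and the right side by the subroutine.

If (4) fails, exactly one of $T|\alpha$ and $f|\alpha$ is nonzero. Extend $\alpha$ one variable at a time, keeping that function nonzero, and return the resulting counterexample to the learner. The learner receives only polynomially many counterexamples, so some hypothesis passes all tests.

Apply Proposition 1 to that hypothesis, which need not equal $f$. By (4), the negation of each clause annihilates $T$, so *safe* implies $f(a)=1$. Also by (4), a returned term $\alpha$ makes $f|\alpha$ unsatisfiable, so it implies $f(a)=0$. The classifier therefore computes $f$. The total time is $B(n,(n+1)r,k)^{O(1)}$.

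Satisfiability of a conditioned monotone or Horn formula is decidable in polynomial time. The models of a uOBDD are counted by counting its accepting paths. ∎

## Discussion

Theorem 1 limits the asymptotic advantage of TTs on $k$-CNFs, but the overhead is large. TTs may still be much smaller in practice.

Two quantitative questions remain. First, we do not know whether the overhead can be made polynomial for each fixed $k$. Second, when $r$ is polynomial in $n$, our bound is $2^{n^{o(1)}}$ for $k=o(\log n/\log\log n)$, whereas Theorem 3 uses polynomial width. The intermediate range is open. We also note that Theorem 3 concerns a fixed variable order.

## Conclusion

We proved that, for every fixed $k$, tensor trains of $k$-CNFs are simulated by unambiguous OBDDs with quasi-polynomial overhead. On these inputs, cut rank determines the size of structured circuits up to a quasi-polynomial, whether or not nondeterminism or cancellation is allowed. For monotone and Horn $k$-CNFs, a representation within this bound can be computed from the formula and the order. With clauses of polynomial width, tensor trains can have an exponential advantage over all nondeterministic OBDDs of the same order.

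## Appendix: Full Proofs

### Proof of Theorem 3

**The formula:** Let $t$ be a large prime, $M=t^2$, and $L=\lceil\log M\rceil$. Index $M$ clauses by $\mathbb F_t^2$, and also give them distinct $L$-bit names.

There are $L$ *regions* of variables. In region $g$, a clause is a *row* if the $g$-th bit of its name is 0, and a *column* otherwise. For each row $i$ and column $j$, the region has a variable $y_{g,i,j}$ that occurs negatively in clause $i$ and positively in clause $j$. Each clause $i$ also has a private positive literal $z_i$. Thus the clause width is at most $LM+1$.

Any two clauses contain opposite $y$-literals, so at most one clause is false under any assignment. The formula therefore equals $1-\sum_i[\text{clause }i\text{ is false}]$. This is a $\mathrm{TT}_<$ of rank at most $M+1$ for every order.

We place the regions consecutively, followed by the $z_i$. Within a region, for $i=(a,b)$ and $j=(c,d)$, the variable $y_{g,i,j}$ belongs to *window* $\tau=b-ca-d\in\mathbb F_t$. The windows appear in the order $0,\dots,t-1$. The rows that share a variable with column $j$ in window $\tau$ lie on the line
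$$H_{j,\tau}=\{(a,b):b=ca+d+\tau\}.$$
For fixed $\tau$, distinct columns give distinct lines, and each point lies on at most $t$ of them.

Let $u=\lfloor t^{1/5}\rfloor$. Divide each region into *segments* of $u$ consecutive windows, and into *groups* of $2u$ consecutive segments. The last segment and group may be shorter. A region has at most $2t/u$ segments and at most $t/u^2$ groups.

**Gains along a path:** Consider an equivalent $\mathrm{nOBDD}_<$ of width $s$ in which all nodes are reachable. Let $\mathrm{Sat}(p)$ be the set of clauses satisfied by every partial assignment that reaches node $p$. Define the *gain* $G(p,q)=\mathrm{Sat}(q)\setminus\mathrm{Sat}(p)$.

The labels of any path from $p$ to $q$ satisfy every clause in $G(p,q)$. Indeed, for each such clause we can prepend an assignment that reaches $p$ without satisfying it. The gain of a path is contained in the union of the gains of its pieces, and an accepting path gains all $M$ clauses.

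Put $K=\lceil\ln(4ts^4)\rceil$ and suppose that $K\le u/(32L)$. We construct a model on which no path gains $M$ clauses.

**The assignment to one region:** Mark each pair of a column and a segment independently with probability $1/(4t)$. Set $y_{g,i,j}=0$ exactly when $j$ is marked for the segment containing this variable. A marked column is not satisfied within its segment. A row is satisfied within window $\tau$ only if it lies on $H_{j,\tau}$ for some $j$ marked for the segment of $\tau$.

For each group and each pair $p,q$ of nodes at its ends such that $G(p,q)$ contains at least $8Kut$ rows, fix a set $R$ of exactly $8Kut$ of these rows. Call a line *rich* for $R$ if it contains more than $t/(2u)$ points of $R$.

There are fewer than $m=32Ku^2$ rich lines. Otherwise, since $m\le u^3\le t/(2u)$ and two lines share at most one point, $m$ of them would contain more than
$$\frac{mt}{2u}-\frac{m^2}2\ge\frac{mt}{4u}=|R|$$
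points of $R$. A group has at most $2u^2$ windows. Hence at most $2u^5\le2t$ column–segment pairs in the group have a rich line in one of their windows. Call these pairs rich as well.

We require the following events.

1. For each segment and each pair of nodes at its ends whose gain contains at least $4Kt$ columns, one of these columns is marked for the segment.
2. For each $R$, fewer than $K$ rich pairs are marked.
3. For each $R$, each window $\tau$ of its group, and each pair $p',q'$ of nodes at the ends of $\tau$, the set $Q=R\cap G(p',q')$ satisfies
$$Y:=\sum_j|H_{j,\tau}\cap Q|\le\frac{|Q|}2+\frac{Kt}{2u}.$$
Here $j$ ranges over the columns marked for the segment of $\tau$ whose line $H_{j,\tau}$ is not rich.

Each instance fails with probability at most $e^{-K}$. For the first event, the probability is at most $(1-1/(4t))^{4Kt}$. For the second, it is at most $\binom{2t}K(4t)^{-K}\le2^{-K}/K!$, and $K\ge2$.

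For the third, $Y$ is a sum of independent variables in $[0,\theta]$, where $\theta=t/(2u)$, and $\mathbb EY\le|Q|/4$. Hence
$$\mathbb E\,e^{Y/\theta}\le e^{(e-1)\mathbb EY/\theta}\le e^{|Q|/(2\theta)},$$
and Markov's inequality applies.

There are at most $3ts^4<e^K$ instances. We fix a marking that satisfies all of them.

**Bounding the gain:** Consider any path consistent with this assignment. By the first event, it gains fewer than $4Kt$ columns in each segment.

Suppose that it gains at least $8Kut$ rows in a group, and let $R$ be the corresponding set. Let $Q_\tau$ be the part of $R$ gained in window $\tau$. Let $\rho_\tau$ be the number of marked columns whose line in that window is rich. The lines of the marked columns cover $Q_\tau$, so the third event gives
$$|Q_\tau|\le\frac{|Q_\tau|}2+\frac{Kt}{2u}+t\rho_\tau.$$
The second event gives $\sum_\tau\rho_\tau\le Ku$. Therefore
$$|R|\le\sum_\tau|Q_\tau|\le2u^2\cdot\frac{Kt}u+2t\cdot Ku=4Kut,$$
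which is a contradiction. Thus the path gains at most
$$4Kt\cdot\frac{2t}u+8Kut\cdot\frac t{u^2}=\frac{16KM}u\le\frac M{2L}$$
clauses in the region.

Assign every region in this way. At most one clause remains unsatisfied. Set its private variable to 1 and all other private variables to 0. The result is a model, but every path for it gains at most $M/2+1<M$ clauses. This contradiction shows that $K>u/(32L)$, and hence $\log s=\Omega(M^{1/10}/\log M)$. ∎

### Proof of Theorem 4

**The formula:** Take $m$ groups of variables, each with $2m$ left and $2m$ right variables, so that $n=4m^2$. A *pointer* is a pair of a left and a right variable of one group. It is *on* if both variables are 1. Each group has $n$ pointers, and we assign the $n$ variables to them bijectively as *targets*.

The formula states that no two distinct pointers are on. It also states that if a pointer is on and its target lies in another group, then the target is 0. These clauses have at most four literals.

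Order the variables group by group, with the left variables first. The models split into $mn+1$ disjoint cases: no pointer is on, or one specified pointer is on. Each case has a uOBDD of width 2. It fixes the group of the specified pointer, checks the target if required, and in every other group remembers whether a left variable was 1. Their sum is a $\mathrm{TT}_<$ of rank at most $2(mn+1)=O(n^{3/2})$.

**The lower bound:** We use the standard path-counting argument (see Wegener 2000). Follow an FBDD from its root. Answer freely whenever it reads the first variable of a new group, and answer 0 otherwise. Stop after $d=\lfloor(m-1)/2\rfloor$ free answers. No sink is reached, because completing with zeros gives a model, whereas filling an untouched group with ones does not. We obtain $2^d$ paths.

Suppose that two of these paths end at the same node. Let $z$ be the variable at which they first differ. Some group is untouched by both paths. Complete each path by switching on the pointer of that group with target $z$ and setting all its other unread variables to 0.

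From the common node onward, the FBDD reads no variable read on either path. It therefore gives the same answer on both completions. However, only the completion with $z=0$ is a model. Hence the FBDD has at least $2^d=2^{\Omega(\sqrt n)}$ nodes.

A decision-DNNF with $S$ nodes has an equivalent FBDD with at most $S\,2^{\log^2S}$ nodes (Beame et al. 2013). Therefore $S=2^{\Omega(n^{1/4})}$. ∎
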